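# Deciding When Regular Schemata Have Short Schemata of Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an unsatisfiable regular propositional schema whose instances are put into clausal form by distributivity. We compare the shortest resolution refutations of these instances with those generated by a single recursive system with clause variables. Three cases are possible, and one can decide which holds. In the first, a system generating refutations of polynomial length can be computed. In the second, the shortest refutations have length at most $2^{n^{1-\varepsilon}}$ for large $n$ and at least $2^{n^{\varepsilon}}$ along an arithmetic progression, on which every system generates exponentially long refutations. In the third, the shortest refutations are themselves exponential along a progression. Every rational number strictly between 0 and 1 occurs as a growth exponent in the second case.

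---

In [2], Aravantinos and Peltier extract schemata of resolution refutations from closed tableaux for regular schemata, a decidable class studied in [1]. Their algorithms assume that no conjunction occurs below a disjunction. Their motivation, however, is the cut-elimination method CERES [3], whose clause sets are built by freely nested unions and products, that is, by applying distributivity to arbitrary formulæ in negation normal form. Such a set may be exponentially large, and a short refutation must select a small part of it. A separate refutation of each instance can make this selection in any way, whereas a schema must follow one finite recursive description. This raises a question which, to our knowledge, has not been considered: *if all the instances have short refutations, is there a schema of short refutations?*

We answer it for regular schemata, with clausal forms obtained by distributivity and with refutation schemata given by mutual recursion on one index, using clause variables. The answer is positive if "short" means polynomial. It even suffices that the $n$-th clause set have an unsatisfiable subset of size $2^{n^{o(1)}}$, and this condition is decidable. The answer is negative if "short" means subexponential. For each rational $0<\alpha<1$ there is a schema whose shortest refutations have length $2^{n^{\alpha+o(1)}}$, while all its refutation schemata have length $2^{\Omega(n)}$. These results are part of a decidable classification into polynomial, intermediate and exponential cases.

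Refutation schemata with clause variables are also used in [9]. Condoluci [6] proves that a primitive recursive format is incomplete for propositional clause set schemata, and notes that mutual recursion handles his counterexample. His general method first transforms the clause set into a generic one with a fixed refutation. The calculus of [5] works directly on formulæ. Our concern is instead the length of refutations of the given clause sets. Gap theorems are known for the translations of a first-order sentence over finite domains, in tree-like resolution [13] and, after relativisation, in resolution [7]. They have a model-theoretic criterion and no intermediate case of the above kind.

Several of our tools come from automata theory. The operation $\sharp$ is modelled on the stabilisation used by Leung [11] and Simon [16] for distance automata. Its particular form, and the induction on alphabets, follow ideas from the study of the logic $\Sigma_2$ on words, see [12]. The closest uniformity result is that of Barloy, Cadilhac, Paperman and Zeume [4], who eliminate arbitrary numerical predicates from $\Sigma_2$-definitions of regular languages with a neutral letter. Like theirs, our lower bound shifts letters independently in many regions of a word; we have no neutral letter, but deal with single clauses instead of circuits. The examples of intermediate growth are in the spirit of Simon's automata with nondeterministic complexity $n^{1/k}$ [15].

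Section 1 defines schemata, their clausal forms and their refutation schemata. Section 2 gives two constructions of refutations. Section 3 associates two finite monoids with a schema and shows that they control the size of its unsatisfiable subsets. Section 4 proves the classification and constructs the examples, and Section 5 concludes.

## 1 Propositional schemata

### 1.1 Schemata and clausal forms

We use the presentation of regular schemata given in [2]. There are finitely many *propositional symbols* and finitely many *defined symbols*, the latter ordered by $\prec$. Each defined symbol $d$ has two rules $d_0\to\psi$ and $d_{\mathtt i+1}\to\psi'$. In $\psi$, all indices are $0$ and all defined symbols are smaller than $d$. In $\psi'$, the indices are among $0,\mathtt i,\mathtt i+1$, and the defined atoms are $d_0$, $d_{\mathtt i}$ or atoms with smaller symbols.

A *schema* $\phi$ is a formula with indices among $0,\mathtt n,\mathtt n+1$. As in [2], formulæ are in negation normal form and defined symbols occur positively. The *instance* $\phi_n$ is obtained by replacing $\mathtt n$ by $n$ and rewriting. Its atoms have indices in $[0,n+1]$. The schema is *unsatisfiable* if all its instances are.

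A *clause* is a finite set of literals. A *refutation* of a clause set is a sequence of clauses containing the empty clause $\bot$, in which each clause belongs to the set or is a resolvent of two earlier ones. Its *length* is the number of its terms.

**Definition 1** Let $\mathrm{cl}(l)=\{\{l\}\}$ for a literal $l$, let $\mathrm{cl}(\top)=\emptyset$ and $\mathrm{cl}(\bot)=\{\emptyset\}$, and let

$$\mathrm{cl}(\psi\wedge\psi')=\mathrm{cl}(\psi)\cup\mathrm{cl}(\psi'),\qquad \mathrm{cl}(\psi\vee\psi')=\{C\cup C'\mid C\in\mathrm{cl}(\psi),\ C'\in\mathrm{cl}(\psi')\}.$$

The non-tautological, inclusion-minimal members of $\mathrm{cl}(\psi)$ form the set $\mathrm{cnf}(\psi)$. For an unsatisfiable schema $\phi$, we write $\mathrm{res}(n)$ for the least length of a refutation of $\mathrm{cnf}(\phi_n)$, and $\mathrm{core}(n)$ for the least cardinality of an unsatisfiable subset of $\mathrm{cnf}(\phi_n)$. ◇

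Clearly $\mathrm{core}(n)\le\mathrm{res}(n)$. It is standard that weakening steps and tautologies can be removed from a refutation without lengthening it. Hence both functions are unchanged if $\mathrm{cl}$ is used instead of $\mathrm{cnf}$. Constants in asymptotic notations may depend on the schema.

### 1.2 Schemata of refutations

**Definition 2** A *system* has finitely many ordered symbols $\delta$, each with two rules whose left-hand sides are $\delta_0(\vec X)$ and $\delta_{\mathtt i+1}(\vec X)$. A right-hand side is a possibly empty concatenation of items of two kinds:

- *Clause expressions*, which are disjunctions of variables from $\vec X$ and of literals. The indices are $0$ or, in the second rule, also $\mathtt i$ or $\mathtt i+1$.
- *Calls* $\delta'_\alpha(\vec E)$, whose arguments are clause expressions. Either $\alpha$ is the index of the left-hand side and $\delta'$ is smaller than $\delta$, or the rule is the second one and $\alpha\in\{0,\mathtt i\}$.

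A *refutation schema* for $\phi$ is a system together with a call, of index $\mathtt n$ or $\mathtt n+1$, which for every value $n$ of $\mathtt n$ rewrites to a refutation of $\mathrm{cnf}(\phi_n)$. Its *length* is the length of this refutation, as a function of $n$. ◇

Up to the use of the empty sequence, these are $\mathcal D$-systems in the sense of [2]. Weakening is not allowed.

**Example 3** The clausal form of $\bigvee_{\mathtt i=0}^{\mathtt n}(p_{\mathtt i}\wedge\neg p_{\mathtt i})$ has $2^{n+1}$ clauses, all of which are needed.

For fixed $k$, the clausal form of

$$\Big(\bigvee_{j=1}^k\bigwedge_{\mathtt i=0}^{\mathtt n}p^j_{\mathtt i}\Big)\wedge\bigwedge_{j=1}^k\bigvee_{\mathtt i=0}^{\mathtt n}\neg p^j_{\mathtt i}$$

has $(n+1)^k$ positive clauses and $k$ negative ones. Each positive clause is needed, since making exactly its atoms false satisfies all other clauses. A system without variables generates only $O(n)$ distinct clauses, so a variable is necessary when $k\ge2$. ♣

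**Proposition 4** *For every refutation schema there is $h\ge1$ such that, on each residue class modulo $h$, its length is either polynomially bounded or $2^{\Omega(n)}$.*

PROOF. The number of clauses generated by $\delta_n(\vec E)$ does not depend on $\vec E$. Let $\lambda(n)$ be the vector of these numbers, for all symbols $\delta$, with an extra coordinate equal to 1. After unfolding the calls that keep the same index, the rules give $\lambda(n+1)=U\lambda(n)$ for a matrix $U$ over $\mathbb N$. For such a sequence there is $h$ such that, on each class modulo $h$, each coordinate is eventually zero or is $\Theta(n^c\beta^n)$ for some $c\in\mathbb N$ and $\beta\ge1$ [14, Section II.10]. ∎

The nature of the arguments plays no role in this proof, which therefore also covers both kinds of systems generated in [2].

### 1.3 Clauses as words

Let $A$ be the finite alphabet whose letters are the non-tautological sets of unindexed literals. For a set $a$ of unindexed literals, $a[i]$ is the clause obtained by giving them the index $i$. We identify a word $c_0\cdots c_{m-1}$ over $A$ with the clause $\bigcup_i c_i[i]$. For $L'\subseteq A^*$, the set of its words of length $m$ is written $L'(m)$.

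Let $\Sigma$ be the set of truth assignments to the unindexed propositional symbols. A word $v\in\Sigma^m$ is an interpretation of the atoms of index less than $m$. It falsifies $c\in A^m$ iff $v_i$ falsifies $c_i$ for every $i$.

A set $C$ of literals *kills* a formula $\psi$ if $\psi$ evaluates to false when the literals in $C$ are read as false and all other literals as true. By induction on $\psi$, this holds iff $C$ includes a member of $\mathrm{cl}(\psi)$.

**Proposition 5** *Let $L$ consist, for all $n\ge0$, of the words of length $n+2$ that belong to $\mathrm{cnf}(\phi_n)$, and $L^{\uparrow}$ of those that kill $\phi_n$. Both languages are effectively regular.*

PROOF. An automaton for $L^{\uparrow}$ evaluates the defined symbols at the indices $0,1,\dots$ in turn, following the order $\prec$ at each index. It only has to store the letters and the values of the defined symbols at index $0$ and at the last two indices.

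A word is in $L$ iff it is in $L^{\uparrow}$ and no other word of $L^{\uparrow}$ of the same length is included in it letter by letter. Regular languages are effectively closed under the projection and Boolean operations that this requires. ∎

## 2 Constructing refutations

### 2.1 From regular sets of clauses to refutation schemata

The first construction performs Davis–Putnam elimination [8] on the states of an automaton.

**Lemma 6** *Let $L'\subseteq A^*$ be regular, with $L'(m)$ unsatisfiable for all $m\ge2$. One can compute a system with a single variable and a symbol $\gamma$ such that $\gamma_{m-1}$ rewrites to a refutation of $L'(m)$, for all $m\ge2$. Its length is $2^{O(m)}$, and is polynomially bounded if $|L'(m)|$ is.*

PROOF. Take a partial deterministic automaton for $L'$, with state set $Q$ and initial state $s_0$, in which every state lies on an accepting path.

A *pattern* is a pair $(S,a)$, where $S\subseteq Q$ and $a$ is any set of unindexed literals. Its *instances at $i$* are the clauses
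$$a[i]\cup\bigcup_{s\in S}u_s,$$
where each $u_s$ is a word of length $i$ leading from $s_0$ to $s$. If $p\in a$ and $\neg p\in a'$, then $(S\cup S',(a\setminus\{p\})\cup(a'\setminus\{\neg p\}))$ is a *resolvent* of $(S,a)$ and $(S',a')$. An *expansion* of $S$ is obtained by choosing a transition $s^-\xrightarrow{a_s}s$ for every $s\in S$ and forming the pattern $(\{s^-\mid s\in S\},\bigcup_s a_s)$. We use two facts:

1. An instance at $i$ of a resolvent is a resolvent of instances at $i$ of its premises. It suffices to restrict the family $(u_s)$ to $S$ and to $S'$, since these words only involve indices less than $i$.
2. An instance at $i$ of an expansion of $S$ is an instance at $i+1$ of $(S,\emptyset)$, given by the words $u_{s^-}a_s$.

For a family $\mathcal F$ of subsets of $Q$, let $\mathrm{sat}(\mathcal F)$ be a finite list of the expansions of its members and of all their iterated resolvents, with premises before conclusions. Put $\mathcal F^+=\{S\mid(S,\emptyset)\in\mathrm{sat}(\mathcal F)\}$.

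Given $m$, let $\mathcal F_m=\{\{s\}\mid s\text{ is final}\}$ and $\mathcal F_i=\mathcal F_{i+1}^+$. For $i=m-1,\dots,0$, list all the instances at $i$ of the patterns in $\mathrm{sat}(\mathcal F_{i+1})$, in the order of that list. By the two facts, each clause is in $L'(m)$, repeats an earlier clause, or is a resolvent of earlier clauses. So the list is a derivation.

To see that it contains $\bot$, let $\mathrm{reach}(v)$ be the set of states reached from $s_0$ by the words that $v$ falsifies. We show by downward induction that, for each $v\in\Sigma^i$, some member of $\mathcal F_i$ is included in $\mathrm{reach}(v)$. For $i=m$ this expresses that $L'(m)$ is unsatisfiable.

Let $i<m$. For each $\sigma\in\Sigma$, some $S\in\mathcal F_{i+1}$ is included in $\mathrm{reach}(v\sigma)$. This set has an expansion $(S',a)$ such that $S'\subseteq\mathrm{reach}(v)$ and $\sigma$ falsifies $a$. The second components of these expansions form an unsatisfiable set. By completeness of resolution, $\mathrm{sat}(\mathcal F_{i+1})$ contains a pattern $(S'',\emptyset)$ with $S''\subseteq\mathrm{reach}(v)$, as required. For $i=0$ we get $S''\subseteq\{s_0\}$, and the instance of this pattern at $0$ is $\bot$.

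It remains to generate the list. We use a symbol $\gamma^{\mathcal F}$ for each family, and a symbol $\delta^{\vec s}$ for each tuple $\vec s=(s_1,\dots,s_k)$ of at most $|Q|$ states. Sets of states are read as tuples in a fixed order, and $\prod$ denotes concatenation:

$$\begin{aligned}
\gamma^{\mathcal F}_{\mathtt i+1}&\to\Big(\prod_{(S,a)\in\mathrm{sat}(\mathcal F)}\delta^S_{\mathtt i}(a[\mathtt i+1])\Big)\cdot\gamma^{\mathcal F^+}_{\mathtt i},\\
\gamma^{\mathcal F}_0&\to\prod_{(S,a)\in\mathrm{sat}(\mathcal F),\ S\subseteq\{s_0\}}a[0],\\
\delta^{\vec s}_{\mathtt i+1}(X)&\to\prod\delta^{\vec s\,'}_{\mathtt i}(X\vee a_1[\mathtt i+1]\vee\dots\vee a_k[\mathtt i+1]),\\
\delta^{\vec s}_0(X)&\to\prod(X\vee a_1[0]\vee\dots\vee a_k[0]).
\end{aligned}$$

The last two products range over the tuples of transitions $s'_j\xrightarrow{a_j}s_j$, with all $s'_j=s_0$ in the last one. Thus $\delta^{\vec s}_i(X)$ lists $X\vee u_1\vee\dots\vee u_k$ once for each tuple of words of length $i+1$ leading to $\vec s$. We take $\gamma=\gamma^{\mathcal F_m}$, which does not depend on $m$.

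The length is $O(mW^{|Q|})$, where $W$ bounds the number of words of length at most $m$ leading to a given state. Appending a fixed word of length less than $|Q|$ maps these words injectively into $L'$. Both bounds follow. ∎

Taking $L'=L$ gives completeness without any assumption on the nesting of connectives.

**Corollary 7** *Every unsatisfiable schema has a computable refutation schema with one variable and length $2^{O(n)}$.*

### 2.2 Clauses of small weight

Shorter refutations will come from clauses that are nearly periodic.

**Definition 8** Fix $B\ge1$. The *weight* $\|c\|$ of a word $c\in A^*$ is the number of its positions $i$ such that $i<B$ or $c_i\ne c_{i-B}$. ◇

We have $\|c\|\le|c|$ and $\|c\|\le\|cc'\|\le\|c\|+\|c'\|$. If $|c|=B$, then $\|c^j\|\le B$ for all $j$. A word of length $m$ is determined by the counted positions and their letters, so at most $(m|A|+1)^K$ such words have weight at most $K$. For fixed $K$, the words of weight at most $K$ form a regular language.

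When $K$ grows with $m$, Lemma 6 does not apply. We then use a dynamic programming argument, similar to the one known for bounded incidence pathwidth [10].

**Lemma 9** *Fix $B$ and a regular language $L'$. Let $m\ge2$ and $K\ge1$. If the words of $L'(m)$ of weight at most $K$ form an unsatisfiable set, then this set has a refutation of length $m^{O(K)}$.*

PROOF. Take a deterministic automaton for $L'$ whose state records the last $B$ letters read, or the whole word if it is shorter. The increase in weight caused by appending a letter then depends only on that letter and on the state.

For each $v\in\Sigma^i$ with $i\le m$, we define a partial map $f_v$ from states to words of length $i$. For $i=0$, it maps the initial state to the empty word. The word $f_{v\sigma}(s')$ is one of least weight among the words $f_v(s)a$ that lead to $s'$, have weight at most $K$, and have their last letter $a$ falsified by $\sigma$. Ties are broken lexicographically. By induction, if $v$ falsifies a word $c$ of weight at most $K$ leading to $s$, then $f_v(s)$ is defined and has weight at most $\|c\|$.

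Let $C_v$ be the union of the clauses $f_v(s)$. If $|v|=m$, then $C_v$ includes one of the given clauses. If $|v|<m$, then $C_{v\sigma}\subseteq C_v\cup D_\sigma$, where $D_\sigma$ consists of all the literals of index $|v|$ falsified by $\sigma$. Hence $C_v$ follows from the clauses $C_{v\sigma}$ by $O(1)$ weakening and resolution steps. For the empty word, $C_v=\bot$.

It suffices to do this once for each pair $(|v|,f_v)$. With $Q$ the set of states, there are at most $(m+1)((m|A|+1)^K+1)^{|Q|}=m^{O(K)}$ such pairs. Finally we remove the weakenings. ∎

## 3 Types and obstructions

### 3.1 Two finite monoids

Let $\phi$ be unsatisfiable, and fix a deterministic automaton for $L$, with state set $Q$ and initial state $s_0$. A *path* may start at any state. A word over $\Sigma$ *satisfies* or *falsifies* a path of the same length according as it satisfies or falsifies its label. For $v\in\Sigma^*$ put
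$$R(v)=\{(s,s')\mid v\text{ falsifies some path from }s\text{ to }s'\}.$$
Then $R(vv')=R(v)R(v')$, the product being composition of relations.

Let $P=(2^{|Q|^2})!$, so that $H^P$ is idempotent for every relation $H$ on $Q$. In this section weights are taken with $B=P^2$. The elements of $\Gamma=\Sigma^P$ are called *blocks*. Lengths and positions in words over $\Gamma$ are counted in blocks.

**Proposition 10** *For every block $b$ and every $j\ge0$ there is $b^{[j]}\in\Gamma^{j+1}$ with $R(b^{[j]})=R(b)$.*

PROOF. Two prefixes of $b$ of length at most $2^{|Q|^2}$ have the same relation. Thus $b=xyz$, where $R(xy)=R(x)$ and the length of $y\in\Sigma^+$ divides $P$. Take $b^{[j]}=xy^{1+jP/|y|}z$. ∎

**Definition 11** A *type* is a triple $(Y,M,r)$, where $Y\subseteq\Gamma$, $M\subseteq Q^2$ and $r\in\mathbb Z/P\mathbb Z$. Types form a finite monoid under
$$(Y,M,r)(Y',M',r')=(Y\cup Y',MM',r+r').$$
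The type $\mathrm{tp}(w)$ of $w\in\Gamma^*$ consists of the set of its blocks, $R(w)$, and $|w|\bmod P$. A type is *proper* if $Y\ne\emptyset$.

Let $H_Y$ be the set of pairs of states joined by a path of length $P$ that is falsified by *every* block in $Y$. For a proper idempotent $e=(Y,M,0)$, put
$$e^\sharp=(Y,\ MH_Y^PM,\ 0).$$

The monoid $\mathcal M_1$ is generated by the types of words and by the types $e^\sharp$, where $e$ is a proper idempotent type of a word. The monoid $\mathcal M_\infty$ is the least one that contains the types of words and is closed under $\sharp$.

A proper type $(Y,M,r)$ is an *obstruction* if there is $z\in\Sigma^*$ of length less than $P$ such that $MR(z)$ contains no pair $(s_0,s)$ with $s$ final. ◇

We have $\mathcal M_1\subseteq\mathcal M_\infty$, and both monoids can be computed by saturation. Their only non-proper element is the unit. Informally, $e^\sharp$ describes what a small set of clauses can still do when the blocks of $Y$ occur at unpredictable places.

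### 3.2 From obstructions to lower bounds

**Definition 12** A *template* is a word over $\Gamma\cup\{?\}$ that begins with a block. A *filling* replaces each occurrence of $?$ by a block. A path is *$M$-bad* if the pair of its endpoints is not in $M$.

Let $t\ge1$ be an integer. A template $T$ is *$t$-hard for $M$* if, for every set of at most $2^t$ $M$-bad paths of length $P|T|$, some filling of $T$ satisfies all of them. It is a *$t$-witness* for $(Y,M,r)$ if moreover it contains every block of $Y$ and $|T|\equiv r\pmod P$. ◇

**Lemma 13** *If $T$ is $t$-hard for $M$, then there is a template that is $t$-hard for $M$ of every length greater than $|T|$.*

PROOF. Write $T=bT'$. We show that $b^{[j]}T'$ is $t$-hard. Given at most $2^t$ $M$-bad paths, discard those whose initial part is satisfied by $b^{[j]}$. In each remaining path, the endpoints of the initial part form a pair of $R(b^{[j]})=R(b)$. Replace this part by a path with the same endpoints that is falsified by $b$.

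The new paths are $M$-bad, so some filling $bw$ of $T$ satisfies them all. As $b$ falsifies their initial parts, $w$ satisfies their remaining parts. Hence $b^{[j]}w$ satisfies all the original paths. ∎

**Lemma 14** *If a proper idempotent $e$ has a $t$-witness of length $\ell$, then $e^\sharp$ has a $t$-witness of length $O(\ell^2t)$.*

PROOF. Let $T$ be the witness for $e=(Y,M,0)$, so that $P$ divides $\ell$. Put $N=(t+1)(2\ell+1)$, and let $T^\sharp$ be $T$ followed by $5\ell N$ symbols $?$. This template contains the blocks of $Y$, and its length is a multiple of $P$. Let $\Pi$ be a set of at most $2^t$ paths of the corresponding length that are $MH_Y^PM$-bad.

Divide the positions after $T$ into $N$ *frames* of length $5\ell$. A choice of *shifts* $j_1,\dots,j_N\in[0,2\ell]$ divides frame $h$ into three *segments*, of lengths
$$\ell+j_h,\qquad\ell,\qquad3\ell-j_h.$$
The initial $\ell$ positions form a further segment.

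All segments have length at least $\ell$. By Lemma 13 we can give each of them a template that is $t$-hard for $M$, using $T$ itself for the initial segment and for the middle segment of every frame. Fill each template so as to satisfy all the $M$-bad restrictions of paths of $\Pi$ to its segment. This yields a filling $w$ of $T^\sharp$, which depends on the shifts.

We claim that for each $\pi\in\Pi$ and each frame $h$ there is a *target* value of $j_h$ which ensures that $w$ satisfies $\pi$, whatever the other shifts are. Number the positions of the frame from $1$ to $5\ell$.

- Suppose that, at some position $x\in[2\ell+1,3\ell]$, the corresponding part of $\pi$ is satisfied by a block $y\in Y$. Let $y$ occur at position $k\in[1,\ell]$ of $T$. The target is $x-\ell-k$, which lies in $[0,2\ell]$. With this shift, the middle segment places $y$ at position $x$, so $w$ satisfies $\pi$.

- Otherwise, the target is $\ell$. The middle segment is then $[2\ell+1,3\ell]$, and the endpoints of the restriction of $\pi$ to it form a pair of $H_Y^\ell=H_Y^P$. There is at least one segment on each side of it, and $M$ is idempotent. If no restriction of $\pi$ to a segment were $M$-bad, the endpoints of $\pi$ would therefore form a pair of $MH_Y^PM$. So some restriction is $M$-bad, and $w$ satisfies it.

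Choose the shifts independently and uniformly. A given path has all its targets missed with probability
$$\Big(1-\frac1{2\ell+1}\Big)^N\le\exp(-t-1)<2^{-t}.$$
Hence some choice meets a target of every path in $\Pi$. ∎

**Lemma 15** *If $\mathcal M_\infty$ contains an obstruction, then there is $\varepsilon>0$ such that $\mathrm{core}(n)\ge2^{n^\varepsilon}$ for all large $n$ in some residue class modulo $P$. If $\mathcal M_1$ contains an obstruction, the same holds with $2^{\varepsilon n}$.*

PROOF. A nonempty word $w$ is a $t$-witness for $\mathrm{tp}(w)$ for every $t$, since it satisfies all $R(w)$-bad paths. The concatenation of $t$-witnesses for two types is a $t$-witness for their product: when an $MM'$-bad path is cut in two, its first part is $M$-bad or its second part is $M'$-bad.

By Lemma 14, every proper type in $\mathcal M_\infty$ thus has $t$-witnesses of length polynomial in $t$. In $\mathcal M_1$ that lemma is only applied to witnesses of constant length, so the length is $O(t)$.

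Let $(Y,M,r)$ be an obstruction, with $z$ as in Definition 11. Let $n+2=jP+|z|$, where $j$ is at least the length of a $t$-witness for this type. Consider at most $2^t$ clauses of $\mathrm{cnf}(\phi_n)$, viewed as accepting paths. If $z$ falsifies the final part of such a path, then its initial part, of length $jP$, is $M$-bad. By Lemma 13, one word $w\in\Gamma^j$ satisfies all these initial parts. Then $wz$ satisfies all the clauses, so $\mathrm{core}(n)>2^t$. For large $n$ we can take $t\ge n^\varepsilon$ in the first case and $t\ge\varepsilon n$ in the second. ∎

### 3.3 From the absence of obstructions to clauses of small weight

**Definition 16** A word $w\in\Gamma^*$ *fits* $(Y,M,r)$ *at cost $K$* if $Y$ is its set of blocks, $|w|\equiv r\pmod P$, and every pair in $M$ is joined by a path of weight at most $K$ that $w$ falsifies. ◇

Every word $w$ fits $\mathrm{tp}(w)$ at cost $P|w|$. If two words fit two types, their concatenation fits the product, at the sum of the costs. The next lemma crosses a long factor at constant cost.

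**Lemma 17** *Let $u$ and $u'$ fit a proper idempotent $e=(Y,M,0)$ at cost $K$. If $w\in Y^{jP}$ with $j\ge2$, then $uwu'$ fits $e^\sharp$ at cost $2K+3B$.*

PROOF. Put $G=H_Y^P$. It suffices to join each pair $(s,s')\in G$ by a path of weight at most $3B$ falsified by $w$.

Since $G=G^{|Q|+2}$, there is a chain of pairs of $G$ from $s$ to $s'$ with $|Q|+1$ intermediate states. Some state $x$ occurs twice among them, so $(s,x)$, $(x,x)$ and $(x,s')$ are in $G$. These pairs are joined by paths $\pi_1,\pi_2,\pi_3$ of length $B$, each falsified by every word in $Y^P$. Take $\pi_1\pi_2^{j-2}\pi_3$. ∎

**Lemma 18** *Let $w\in\Gamma^*$ contain at most $k$ distinct blocks.*

1. *The word $w$ fits a type of $\mathcal M_\infty$ at cost $O(1)$.*
2. *The word $w$ fits a type of $\mathcal M_1$ at cost $O(|w|^{k/(k+1)})$.*

PROOF. Both statements are proved by induction on $k$, using the same decomposition. The empty word fits the unit at cost $0$. Assume that the set $Y$ of blocks of $w$ has exactly $k\ge1$ elements.

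By Ramsey's theorem there is a constant $\rho$ such that every sequence of $\rho$ types has a nonempty interval with idempotent product. Indeed, colour a pair $i<j$ by the product of the terms $i+1,\dots,j$, and take a monochromatic triangle.

Cut $w$ greedily into *rounds*, each being the shortest prefix of the remaining word that contains every block of $Y$. Group the rounds into *chunks* of $\rho+2P$ consecutive rounds, and call what is left the *tail*. A round without its last block has fewer than $k$ distinct blocks, and so does the remainder after the last round. Hence each chunk, and the tail, is a concatenation of $O(1)$ *pieces*, each of which is a single block or has fewer than $k$ distinct blocks.

We make the following choices.

- For Statement 1, assign to each round a type of $\mathcal M_\infty$ that it fits at cost $O(1)$, using the induction hypothesis. Declare all chunks *cheap* and put $\theta=1$.
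- For Statement 2, assign to each round its own type. Put $\theta=|w|^{k/(k+1)}$, and declare a chunk *cheap* if its length is at most $\theta$.

In both cases, every round of a cheap chunk fits its assigned type at cost $O(\theta)$. Among the first $\rho$ rounds of each cheap chunk, choose a nonempty interval whose assigned types have an idempotent product $e$, and call it the *anchor*. The first component of $e$ is $Y$, and the length of the anchor is a multiple of $P$. The *colour* of the chunk consists of $e$ and the starting position of the anchor in $w$, modulo $P$.

Consider two distinct cheap chunks of the same colour. The factor strictly between their anchors is a word over $Y$ whose length is a multiple of $P$ and is at least $2P$. By Lemma 17, the factor extending from the beginning of the first chunk to the end of the second fits a type of the required monoid at cost $O(\theta)$. For Statement 2, note that $e$ is the type of a word, so $e^\sharp\in\mathcal M_1$. A single cheap chunk also fits such a type at cost $O(\theta)$.

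Now scan the chunks from left to right. On meeting a cheap chunk, jump to the end of the last cheap chunk of the same colour. Each colour is used at most once, so the jumps have total cost $O(\theta)$. What remains consists of the tail and of chunks that are not cheap. For Statement 1 only the tail remains, and the induction hypothesis applies to its pieces.

For Statement 2, at most $|w|/\theta$ chunks are not cheap, so $O(|w|/\theta)$ pieces remain. By induction, a nonempty piece of length $x$ fits a type of $\mathcal M_1$ at cost $O(x^{(k-1)/k})$. By concavity, their total cost is
$$O\big((|w|/\theta)^{1/k}\,|w|^{(k-1)/k}\big)=O\big(|w|\,\theta^{-1/k}\big)=O(\theta).$$
∎

**Corollary 19** *If $\mathcal M_\infty$ contains no obstruction, every $v\in\Sigma^m$ with $m\ge2$ falsifies a word of $L(m)$ of weight $O(1)$. If $\mathcal M_1$ contains no obstruction, the same holds with weight $O(m^{g/(g+1)})$, where $g=|\Gamma|$.*

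PROOF. For $m<P$ this follows from the unsatisfiability of $\phi$. Otherwise write $v=wz$ with $w\in\Gamma^+$ and $z$ of length less than $P$. By Lemma 18, $w$ fits a proper type $(Y,M,r)$ of the monoid, at a cost $K$ of the stated order. This type is not an obstruction, so $MR(z)$ relates $s_0$ to a final state. Hence $v$ falsifies an accepting path of weight at most $K+P$. ∎

## 4 The length of refutations

### 4.1 The classification

**Theorem 20** *Every unsatisfiable schema, with the clausal forms of Definition 1, falls under exactly one of the following cases, and one can decide which.*

1. *It has a refutation schema of polynomial length with one variable, and such a schema can be computed.*
2. *For some $\varepsilon>0$, we have $\mathrm{res}(n)\le2^{n^{1-\varepsilon}}$ for all large $n$, and $\mathrm{core}(n)\ge2^{n^\varepsilon}$ on an infinite arithmetic progression.*
3. *For some $\varepsilon>0$, we have $\mathrm{core}(n)\ge2^{\varepsilon n}$ on an infinite arithmetic progression.*

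*In Cases 2 and 3, every refutation schema has length $2^{\Omega(n)}$ on the progression, and some refutation schema has length $2^{O(n)}$.*

PROOF. The cases exclude each other because $\mathrm{core}(n)\le\mathrm{res}(n)$.

Suppose that $\mathcal M_\infty$ contains no obstruction. By Corollary 19, for some constant $K$ the words of $L$ of weight at most $K$ form a language $L'$ with $L'(m)$ unsatisfiable for all $m\ge2$. This language is regular and $|L'(m)|$ is polynomially bounded, so Lemma 6 gives the refutation schema. A suitable $K$ can be found by trying successive values, since the words over $\Sigma$ that falsify some member of $L'$ form an effectively regular language. This is Case 1.

If $\mathcal M_\infty$ contains an obstruction but $\mathcal M_1$ does not, then Corollary 19 and Lemma 9 give $\mathrm{res}(n)\le2^{O(n^{g/(g+1)}\log n)}$. Together with Lemma 15, this is Case 2. If $\mathcal M_1$ contains an obstruction, Lemma 15 gives Case 3. These conditions are decidable because the monoids are finite and computable.

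In Cases 2 and 3, the length of a refutation schema is superpolynomial on every residue class that has infinite intersection with the progression. Proposition 4 makes it exponential there. The upper bound is Corollary 7. ∎

This answers our question for polynomial length.

**Corollary 21** *For an unsatisfiable schema, the following conditions are equivalent and decidable:*

1. $\mathrm{core}(n)\le2^{n^{o(1)}}$.
2. *The sets $\mathrm{cnf}(\phi_n)$ have refutations of polynomial length.*
3. *There is a refutation schema of polynomial length.*

A refutation in any sound calculus must use at least $\mathrm{core}(n)$ of the input clauses. Thus, if these clause sets have polynomial refutations in a calculus such as extended Frege, they already have a polynomial schema of resolution refutations.

### 4.2 Schemata of intermediate growth

We now show that Case 2 occurs. Suppose that an interpretation cuts $[0,n]$ into intervals, and that a clause must specify either all the cuts or the entire contents of one interval. There are either at most about $\sqrt n$ intervals, or one of length at most about $\sqrt n$, and both alternatives can be made equally expensive. Nesting this choice gives all rational exponents.

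**Theorem 22** *For all integers $0<a<k$ there is an unsatisfiable schema such that*
$$2^{\Omega(n^{a/k})}\le\mathrm{core}(n)\le\mathrm{res}(n)\le2^{O(n^{a/k}\log n)}.$$
*Every refutation schema for it has length $2^{\Omega(n)}$.*

PROOF. The propositional symbols are $q,p^1,\dots,p^{k-1}$. Put $\chi^0_{\mathtt i}=\top$, $\chi^k_{\mathtt i}=\bot$, and $\chi^j_{\mathtt i}=p^j_{\mathtt i}\vee\dots\vee p^{k-1}_{\mathtt i}$ for $0<j<k$. Their negations are understood in negation normal form. We use the abbreviations $F^{0,j}_{\mathtt i}=q_{\mathtt i}\wedge\neg q_{\mathtt i}$, $F^{b,j}_{\mathtt i}=\top$ for $b>j$, and
$$F^{b,j}_{\mathtt i}=(F^{b-1,j-1}_{\mathtt i}\vee D^{b,j}_{\mathtt i})\wedge F^{b,j-1}_{\mathtt i}\wedge E^{b,j}_{\mathtt i}\qquad(1\le b\le j\le k).$$
The defined symbols, ordered by increasing $j$, have the rules

$$\begin{aligned}
D^{b,j}_0&\to\bot,& D^{b,j}_{\mathtt i+1}&\to\neg\chi^j_{\mathtt i+1}\wedge\big((\chi^{j-1}_{\mathtt i+1}\wedge F^{b-1,j-1}_{\mathtt i})\vee D^{b,j}_{\mathtt i}\big),\\
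E^{b,j}_0&\to\top,& E^{b,j}_{\mathtt i+1}&\to\chi^j_{\mathtt i+1}\vee\big((\neg\chi^{j-1}_{\mathtt i+1}\vee F^{b,j-1}_{\mathtt i})\wedge E^{b,j}_{\mathtt i}\big).
\end{aligned}$$

The schema is $\phi=F^{a,k}_{\mathtt n}$.

Given values for the $p$-atoms, cut $[0,n]$ between $i$ and $i+1$ whenever $\chi^j_{i+1}$ is true, and call the parts *$j$-intervals*. The $0$-intervals are singletons and the only $k$-interval is $[0,n]$. For $j\ge1$, a $j$-interval $I$ is a union of $(j-1)$-intervals, its *children*. Write $F^{b,j}(I)$ for $F^{b,j}_{\max I}$. For $1\le b\le j$, substituting the values of the $p$-atoms and simplifying the constants turns $F^{b,j}(I)$ into

$$\Big(\bigvee_J F^{b-1,j-1}(J)\Big)\wedge\bigwedge_J F^{b,j-1}(J),\tag{$*$}$$

where $J$ ranges over the children of $I$.

*Lower bound.* Let $N=\lfloor(n+1)^{1/k}\rfloor$. Fix the $p$-atoms so that every $j$-interval with $j\ge1$ has at least $N$ children. Take a clause of $\mathrm{cnf}(\phi_n)$ that these values do not satisfy, and add to it all the false $p$-literals. The resulting set kills $\phi_n$.

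By $(*)$ and induction on $j$, whenever this set kills $F^{b,j}(I)$, it contains $q$-literals with at least $N^b$ distinct indices in $I$. The clause is therefore falsified by at most a fraction $2^{-N^a}$ of the assignments to the $q$-atoms. Hence every unsatisfiable subset has at least $2^{N^a}$ members.

*Upper bound.* A *run* is a set $\{l_i\mid i\in I'\}$, where $l$ is an unindexed literal and $I'$ is any interval of integers. Fix an interpretation. We show by induction on $j$ that, for $b\le j$ and a $j$-interval $I$ of length $x$, the formula $F^{b,j}(I)$ is killed by a union of $O(x^{b/j})$ runs of false literals. For $b=0$ the exponent is read as $0$, and one $q$-literal suffices. Let $b\ge1$.

- Suppose that $b<j$ and that some child $J$ has length at most $x^{(j-1)/j}$. By induction, $O(x^{b/j})$ runs kill $F^{b,j-1}(J)$. If $\max J=\max I$, we are done. Otherwise add at most one literal to kill $\neg\chi^{j-1}_{\max J+1}$, and at most $k$ runs to kill $\chi^j_i$ for $\max J<i\le\max I$. This kills $E^{b,j}_{\max I}$.

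- In the remaining cases, kill $F^{b-1,j-1}(J)$ for every child $J$. Add at most $k$ runs per child to kill $\chi^{j-1}_i$ for $\min J<i\le\max J$. If $\min I>0$, add a literal to kill $\neg\chi^j_{\min I}$. This kills the first conjunct of $F^{b,j}(I)$, using $O(\sum_J|J|^{(b-1)/(j-1)})$ runs. If $b=j$, this is $O(x)$. If $b<j$, all children are longer than $x^{(j-1)/j}$, so their number $h$ is at most $x^{1/j}$. By concavity, the sum is at most
$$h^{(j-b)/(j-1)}\,x^{(b-1)/(j-1)}\le x^{b/j}.$$

For $B=1$, a union of $K$ runs has weight at most $2K+1$. Thus every interpretation falsifies a word of $L^{\uparrow}(n+2)$ of weight $O((n+1)^{a/k})$. In particular, $\phi$ is unsatisfiable. Lemma 9, applied to $L^{\uparrow}$, and the removal of weakenings give the upper bound.

The lower bound holds for all large $n$, so the last assertion follows from Proposition 4. ∎

## 5 Conclusion

For the distributive clausal forms of regular schemata, polynomial refutations of the instances can always be replaced by a polynomial refutation schema with a single clause variable. Refutation schemata cannot, however, follow the intermediate growth that shortest refutations may have. Two computable finite monoids tell these situations apart from each other and from the exponential one. The proof of Theorem 20 uses the syntax of schemata only through Proposition 5, so it applies to every regular language of clauses that is unsatisfiable at each length $m\ge2$.

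We have not tried to optimise the decision procedure or the degree of the polynomial in Case 1. We also leave open whether, in Case 2, the ratio $\log\log\mathrm{res}(n)/\log n$ always converges to a rational number on each class of a suitable modulus on which $\mathrm{res}(n)$ is superpolynomial.
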